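# On the best possible order of convergence of black-box factorization methods for trust-region and regularised subproblems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Direct methods for trust-region and regularised subproblems factorize a sequence of shifted matrices and follow each factorization by a few triangular substitutions. We determine how fast they can converge locally, in exact arithmetic and in the worst case over all dimensions, when the matrices and their factors are used as black boxes. Suppose that each factorization is accompanied by $m\ge2$ substitutions and boundedly many matrix-vector products. Then the best order is $\frac12(m+\sqrt{m^2+4})$ in the easy case. In the hard case, given a spectral gap and a suitable starting vector, it is $m+1$, which is larger. The lower bounds hold for randomized methods with unlimited memory and several right-hand sides per solve. For nearly hard trust-region problems we also find, to leading order, the number of factorizations needed for a given accuracy.

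## 1 Introduction

Let $H$ and $M$ be symmetric matrices of order $n$, with $M$ positive definite. Let $c\in\mathbb R^n$, $p>2$, $q(x)=c^Tx+\frac12x^THx$ and $\|x\|_M^2=x^TMx$. We ask how quickly the subproblems

$$\text{minimize } q(x)\ \text{ subject to }\ \|x\|_M\le1 \tag{1.1}$$

and

$$\text{minimize } q(x)+\tfrac1p\|x\|_M^p \tag{1.2}$$

can be solved by factorizing matrices $H+\mu M$. The radius and the regularisation weight have been absorbed into $M$.

Following Gay [7] and Moré and Sorensen [9], direct methods search for the optimal multiplier $\lambda_*$. Dollar, Gould and Robinson [6] speed up this search by making more use of each factorization. In the easy case, $m\ge3$ substitutions give a Taylor model of the secular function of degree $m-2$, and hence order $m-1$ [6, Cor. 3.2, Thm. A.1]. In the hard case, $m/2$ inverse iterations give any order below $m$ [6, Thm. 3.9].

We show that, in the black-box model of §2.1, the values $m-1$ and $m$ are exactly the limits for a single iteration started from an estimate of $\lambda_*$. Methods that combine information from different shifts can do better, and we find their optimal error exponent after any number of iterations. Table 1.1 lists the resulting orders. The entry 3 for $m=2$ also shows that the cubic order of Rayleigh quotient iteration [11] cannot be exceeded in this model with one shifted solve per step.

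| substitutions $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| easy case, [6] | – | 2 | 3 | 4 | 5 |
| easy case, best possible | 2.414 | 3.303 | 4.236 | 5.193 | 6.162 |
| hard case, [6] | $<2$ | – | $<4$ | – | $<6$ |
| hard case, best possible | 3 | 4 | 5 | 6 | 7 |

Table 1.1: Orders of convergence per factorization.

The closest earlier work concerns scalar problems. Brent, Winograd and Wolfe [2] proved that $m+1$ is the maximal order of a root finder that evaluates a function and $m-1$ derivatives at each iterate. The number $\frac12(m+\sqrt{m^2+4})$ is the limiting order of interpolatory line searches [1, 12], and $1+\sqrt2$ is attained by a subspace method for eigenvalue optimization [8]. Our upper bounds apply this classical interpolation idea. That the work for (1.1) need only grow like $\log\log(1/\epsilon)$ with the accuracy $\epsilon$ is due to Ye [13].

Our main contribution is the lower bounds. These do not follow from the scalar results, because a matrix method sees whole vectors and chooses its own right-hand sides. Known bounds for matrix-vector products, such as [3, 5, 10], do not allow shifted solves. We borrow the use of random rotations from Chewi et al. [4].

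The model and results are in §2. Methods attaining the bounds are given in §3, the lower bounds are proved in §4, and limitations are discussed in §5.

**Notation:** The pencil $(H,M)$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $M$-orthonormal eigenvectors $u_i$. We write $x(\lambda)=-(H+\lambda M)^{-1}c$ and $\pi(\lambda)=\|x(\lambda)\|_M^2$. We put $\tau(\lambda)=1$ for (1.1) and $\tau(\lambda)=\lambda^{2/(p-2)}$ for (1.2). Finally,

$$\rho(m)=\tfrac12\big(m+\sqrt{m^2+4}\big)\quad\text{and}\quad \ell(t)=\log\log(1/t).$$

## 2 Theoretical considerations

A global minimizer $x_*$ of either problem satisfies $(H+\lambda_*M)x_*=-c$ with $\lambda_*\ge\max(0,-\lambda_1)$, and $\|x_*\|_M^2=\tau(\lambda_*)$ if $\lambda_*>0$ [6, Thms. 2.2, 2.3]. We call the problem *hard* if $\lambda_*+\lambda_1=0$, *nearly hard* if this quantity is small, and *easy* otherwise.

### 2.1 The methods

A *method* is given $c$ and a starting vector $z$. Each iteration begins with the choice of a real shift $\mu$ and the factorization of $H+\mu M$, whose inertia and determinant are reported. For any matrix $V$ of its choice, and any nonsingular $H+\mu M$ factorized so far, the method may request

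- a *solve* $(H+\mu M)^{-1}V$, charged as two substitutions;
- a *form* $V^T(H+\mu M)^{-1}V$, charged as one substitution; or
- a *product* $HV$ or $MV$, which is not charged.

The charges do not depend on the number of columns of $V$. Hence a system with a bordered or low-rank modification of $H+\mu M$ counts as one solve.

We denote by $m_j$ the number of substitutions charged in iteration $j$. At least two are always charged, including at least one for the new shift, whether or not they are used. After $k$ iterations the method returns an estimate $\hat\lambda$. It has *budget* $N$ if $\sum_jm_j\le N$ and it submits at most $N$ columns in all.

The method has no other access to $H$ and $M$. Otherwise it may perform any measurable computation, use random numbers, store everything, and choose $k$ and the $m_j$ adaptively. The local iterations of [6, §§3.3.5, 3.3.6, 3.4.2] are of this kind.

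### 2.2 The problems

For $\delta>0$ and $0\le\gamma\le\frac14$, let $\mathcal P(\delta,\gamma)$ consist of the problems, of any dimension, for which

$$|\lambda_*-1|\le\delta,\qquad \tfrac12\gamma\le\lambda_*+\lambda_1\le2\gamma,\qquad 1\le\lambda_2\le\lambda_n\le3,$$

together with a vector $z$ such that $\|z\|_M=1$ and $|u_1^TMz|\ge\frac12$. Thus $\delta$ bounds the error of the initial estimate 1. The value $\gamma=0$ gives hard problems and $\gamma=\frac14$ gives easy ones. Methods may depend on $\delta$ and $\gamma$.

We always assume that $\delta\le\frac1{10}$, and that $\delta$ is small enough for $0.9\le\tau\le1.1$ on $[1-\delta,1+\delta]$. In particular $\lambda_1<0$, and so $\lambda_2-\lambda_1>1$.

### 2.3 The optimal exponents

Define exponents for the easy and hard cases by $e_0=h_0=1$, $e_1=m_1-1$, $h_1=m_1$ and

$$e_j=m_je_{j-1}+e_{j-2},\qquad h_j=(m_j+1)h_{j-1}\qquad(j\ge2).$$

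Both sequences are nondecreasing. By induction,

$$\sum_{i=1}^jm_ie_{i-1}=e_j+e_{j-1}\quad\text{and}\quad\sum_{i=1}^jm_ih_{i-1}=h_j\qquad(j\ge1). \tag{2.1}$$

**Theorem 2.1** Consider (1.1) or (1.2). Let either $\gamma=\frac14$ and $r_k=e_k$, or $\gamma=0$ and $r_k=h_k$. There are positive constants $C$ and $\delta_0$, depending at most on $p$, such that the following hold for $0<\delta\le\delta_0$.

(i) For any $m_1,\dots,m_k\ge2$, some deterministic method achieves
$$|\hat\lambda-\lambda_*|\le(C\delta)^{r_k}$$
throughout $\mathcal P(\delta,\gamma)$. It uses one right-hand side at a time and factorizes only positive-definite matrices.

(ii) For each $N\ge2$ there is a probability distribution on $\mathcal P(\delta,\gamma)$, with $M=I$ and $n=1+3(N+1)(N+2)$, under which every method with budget $N$ satisfies
$$|\hat\lambda-\lambda_*|\ge(N^{-CN}\delta)^{r_k}$$
with probability at least $0.9$. Here $r_k$ is computed from the $m_j$ that occur in the run.

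For fixed $m_1,\dots,m_k$ and any sufficiently large fixed budget, the least worst-case error is therefore $\Theta(\delta^{r_k})$ as $\delta\to0$. By the *best possible order* we mean $\lim_k r_k^{1/k}$ when every $m_j=m$. It equals $\rho(m)$ in the easy case and $m+1$ in the hard case.

Nearly hard problems exhibit both orders, one after the other. We call a feasible point $x$ of (1.1) *$\epsilon$-optimal* if $q(x)\le q(x_*)+\epsilon$.

**Theorem 2.2** Consider (1.1) on $\mathcal P(\delta_0,\gamma)$, where $0\le\gamma\le\frac14$ and $\delta_0$ is a sufficiently small absolute constant. Let every $m_j=m\ge2$, and put

$$T(\epsilon)=\frac{\ell(\bar\gamma)}{\log(m+1)}+\frac{\ell(\epsilon)-\ell(\bar\gamma)}{\log\rho(m)},\qquad\text{where }\bar\gamma=\max(\gamma,\epsilon).$$

The following hold for all sufficiently small $\epsilon$, with constants that depend only on $m$.

(i) Some deterministic method that knows $\gamma$, and uses one right-hand side at a time, finds an $\epsilon$-optimal point with $T(\epsilon)+O(1)$ factorizations.

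(ii) Suppose that a method with budget $N$ performs $k$ iterations and, on every problem in the class, finds an $\epsilon$-optimal point with probability at least $\frac12$. Then $k\ge T(\epsilon)-O(\log N)$.

If the budget is at most polynomial in $k$, the two bounds differ by $O(\log T(\epsilon))$. Some restriction on $N$ is necessary, since $2n$ products reveal $H$ and $M$.

## 3 Algorithmic considerations

### 3.1 Interpolation at all previous shifts

Let $f(\lambda)=v^T(H+\lambda M)^{-1}v$ and $R=(H+\mu M)^{-1}$. Then $f^{(i)}(\mu)=(-1)^ii!\,v^T(RM)^iRv$. Splitting this product in the middle, as in [6, §3.2.1], shows that $m$ substitutions yield $f(\mu),\dots,f^{(m-1)}(\mu)$. We keep all of these numbers and interpolate them.

**Lemma 3.1** Let $g$ be analytic, with $|g|\le G$, on the closed disc of radius $\varrho\le1$ about a real number $\zeta$, and real on its real diameter. Let either $F=g$ and $r_j=h_j$, or $F=g'+\tau$ and $r_j=e_j$. Suppose that $|F(\lambda)|\ge\vartheta|\lambda-\zeta|$ on that diameter, where $\vartheta>0$, and that $F(\zeta)=0$. Put

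$$B=\max(1,4G/\vartheta)\,(12/\varrho)^3.$$

Given $B$ and an estimate of $\zeta$ with error at most $\delta\le1/B$, one can find an estimate with error at most $(B\delta)^{r_k}/B$ by evaluating $g,\dots,g^{(m_j-1)}$ at a point $\mu_j>\zeta$ for $j=1,\dots,k$.

**Proof.** Let $t=B\delta$ and $\epsilon_j=t^{r_j}/B$, so that the $\epsilon_j$ are nonincreasing. Suppose that we have $\zeta_{j-1}$ within $\epsilon_{j-1}$ of $\zeta$. Choose $\mu_j\in(\zeta_{j-1}+\epsilon_{j-1},\zeta_{j-1}+2\epsilon_{j-1}]$, distinct from the earlier points. Then $0<\mu_j-\zeta\le3\epsilon_{j-1}\le\varrho/2$.

Let $g_j$ be the Hermite polynomial interpolating all the data so far, and let $F_j$ be $F$ with $g_j$ in place of $g$. Take $\zeta_j$ to minimize $|F_j|$ over $\mathcal J=[\zeta_{j-1}-\epsilon_{j-1},\zeta_{j-1}+\epsilon_{j-1}]$. Since $\zeta\in\mathcal J$,

$$|\zeta_j-\zeta|\le(2/\vartheta)\max_{\mathcal J}|F-F_j|. \tag{3.1}$$

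For complex $\lambda$ with $|\lambda-\zeta|\le3\epsilon_{j-1}$, Hermite's contour integral for the remainder gives

$$|g(\lambda)-g_j(\lambda)|\le2G\prod_{i\le j}\Big(\frac{2|\lambda-\mu_i|}{\varrho}\Big)^{m_i}\le2G\Big(\frac{12}{\varrho B}\Big)^{\sum_{i\le j}m_i}t^{\sum_{i\le j}m_ir_{i-1}}. \tag{3.2}$$

If $F=g$, then (2.1), (3.1), (3.2) and $\sum m_i\ge2$ give $|\zeta_j-\zeta|\le\epsilon_j$.

If $F=g'+\tau$, Cauchy's estimate bounds $|F-F_j|$ on $\mathcal J$ by the right-hand side of (3.2) divided by $\epsilon_{j-1}$. The same conclusion follows provided that $\sum m_i\ge3$. The only remaining case is $j=1$ and $m_1=2$. There $\epsilon_1=\epsilon_0$, and we take $\zeta_1=\zeta_0$ instead. □

### 3.2 The easy and hard cases

**Proof of Theorem 2.1(i).** Suppose first that $\gamma>0$, and let

$$g(\lambda)=c^T(H+\lambda M)^{-1}c=\sum_i\frac{(u_i^Tc)^2}{\lambda+\lambda_i}.$$

Then $F=g'+\tau=\tau-\pi$ vanishes at $\zeta=\lambda_*$. On the disc of radius $\varrho=\gamma/4$ about $\lambda_*$, each ratio $|\lambda+\lambda_i|/(\lambda_*+\lambda_i)$ lies in $[\frac12,\frac32]$. Moreover $\lambda_*+\lambda_i\le5$ and $\pi(\lambda_*)\in[0.9,1.1]$. Hence $|g|\le11$ on the disc, and $F'\ge g''\ge\frac1{10}$ on its real diameter. Lemma 3.1 applies with the exponents $e_j$ and

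$$B=O(\gamma^{-3}). \tag{3.3}$$

Next, for any $\gamma$, let $\alpha=-\lambda_1$ and

$$f(\lambda)=z^TM(H+\lambda M)^{-1}Mz=\frac{\beta}{\lambda-\alpha}+f_\perp(\lambda),\qquad\beta=(u_1^TMz)^2\ge\tfrac14.$$

For $|\lambda-\alpha|\le\frac18$ we have $|f_\perp|\le\frac67$. Thus $g=1/f=(\lambda-\alpha)/(\beta+(\lambda-\alpha)f_\perp)$ is analytic there, with $|g|\le1$ and $g(\alpha)=0$. The Cauchy–Schwarz inequality gives $g'=-f'/f^2\ge1$ on the real diameter. Lemma 3.1 therefore locates $\alpha$ with the exponents $h_j$ and an absolute constant $B$. When $\gamma=0$, we have $\alpha=\lambda_*$.

In both cases every shift exceeds $-\lambda_1$. □

### 3.3 The nearly hard case

Here we consider (1.1), and write the argument in coordinates for which $M=I$.

**Lemma 3.2** Let $x$ be $\epsilon$-optimal for a problem in $\mathcal P(\delta,\gamma)$, with $\epsilon\le\frac14$. Then $-x^T(Hx+c)/\|x\|^2=\lambda_*+O(\sqrt\epsilon)$.

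**Proof.** Both terms on the right of

$$q(x)-q(x_*)=\tfrac12(x-x_*)^T(H+\lambda_*I)(x-x_*)+\tfrac12\lambda_*(1-\|x\|^2)$$

are nonnegative. The first therefore gives $\|(H+\lambda_*I)x+c\|^2\le10\epsilon$, and the second gives $\|x\|^2\ge\frac49$. Taking the inner product of this residual with $x$ proves the result. □

**Proof of Theorem 2.2(i).** Let $\gamma_0$ be a small absolute constant, and suppose first that $\gamma\le\gamma_0$. Since $|\alpha-1|\le\delta_0+2\gamma_0$, the second method of §3.2 finds $\alpha$ to within $\bar\gamma$ in $\ell(\bar\gamma)/\log(m+1)+O(1)$ iterations.

We may then choose $\mu$ with $\bar\gamma\le\mu-\alpha\le3\bar\gamma$, so that $|\mu-\lambda_*|\le3\bar\gamma$. With $R=(H+\mu I)^{-1}$, repeated use of $x_*=-Rc+(\mu-\lambda_*)Rx_*$ gives

$$x_*=-\sum_{i=0}^9(\mu-\lambda_*)^iR^{i+1}c+(\mu-\lambda_*)^{10}R^{10}x_*.$$

On the orthogonal complement of $u_1$ we have $\|R\|\le1$. Hence the last term is a bounded multiple of $u_1$ plus $O(\bar\gamma^{10})$. Likewise $(\mu-\alpha)^{10}R^{10}z=(u_1^Tz)u_1+O(\bar\gamma^{10})$.

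Thus $x_*$ lies within $O(\bar\gamma^{10})$ of the span of $Rc,\dots,R^{10}c,R^{10}z$, which takes $O(1)$ iterations to compute. The projection of $x_*$ onto this span is feasible, so solving (1.1) over the span yields an $O(\bar\gamma^{10})$-optimal point. If $\gamma\le\epsilon$, we have finished.

Otherwise Lemma 3.2 provides $\lambda_*$ with error $\delta'=O(\gamma^5)$. By (3.3), $B\delta'\le\gamma$ if $\gamma_0$ is small enough. When $\gamma>\gamma_0$, we reach the same state directly by $O(1)$ bisection steps, each using the inertia and the value of $\pi$.

The first method of §3.2 now has error at most $\gamma^{e_k}$ after $k$ iterations, and $e_k\ge\rho(m)^{k-1}$. It therefore reaches $|\hat\lambda-\lambda_*|\le\epsilon^3$ in $(\ell(\epsilon)-\ell(\gamma))/\log\rho(m)+O(1)$ iterations. As $\gamma>\epsilon$,

$$x(\hat\lambda)-x_*=(\lambda_*-\hat\lambda)(H+\hat\lambda I)^{-1}x_*=O(\epsilon^2).$$

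One more solve, followed by normalization, gives an $\epsilon$-optimal point. □

## 4 Lower bounds

Fix the budget $N\ge2$. We write $X\lesssim Y$ if $X\le N^{CN}Y$ for a constant $C$ that depends at most on $p$.

### 4.1 A random family of problems

Let $L=3N+3$ and $n=1+L(N+2)$. Let $D$ be diagonal with eigenvalues $\xi_i=1+i/L$, $1\le i\le L$, each of multiplicity $N+2$. Draw $b$ uniformly from the sphere of radius $\frac12$ in $\mathbb R^{n-1}$, and let $w_i$ be the squared norm of its component in the $i$th eigenspace of $D$. Put

$$\phi(\lambda)=b^T(D+\lambda I)^{-1}b=\sum_{i=1}^L\frac{w_i}{\lambda+\xi_i}.$$

Divide the real line into cells of length $\delta$, with a uniformly random offset. Let $a_0$ and $a_1$ be the midpoints of the cells that contain

$$\phi(1)\quad\text{and}\quad\gamma\sqrt{1-\phi'(1)}, \tag{4.1}$$

and set $a=a_0+a_1-1$. With $U$ an independent, uniformly distributed orthogonal matrix, our problem is

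$$\hat H=\begin{pmatrix}a&b^T\\b&D\end{pmatrix},\qquad H=U\hat HU^T,\qquad M=I,\qquad z=U\begin{pmatrix}1\\0\end{pmatrix},\qquad c=\gamma z.$$

Define

$$s(\lambda)=\lambda+a-\phi(\lambda)\quad\text{and}\quad E(\lambda;w)=s(\lambda)-\gamma\sqrt{\frac{1-\phi'(\lambda)}{\tau(\lambda)}}.$$

**Lemma 4.1** The problem belongs to $\mathcal P(\delta,\gamma)$, and $\lambda_*$ is the unique positive zero of $E(\cdot\,;w)$.

**Proof.** For $\lambda\ge0$, both $\phi$ and $-\phi'$ are decreasing and lie in $[0,\frac14]$. Hence $1\le s'\le\frac54$, and $\partial E/\partial\lambda\ge1$ for $\lambda>0$. Since $|E(1;w)|\le\delta$, there is a unique positive zero $\zeta$, and $|\zeta-1|\le\delta$.

As $0.9\gamma\le s(\zeta)\le1.2\gamma$, the function $s$ has a zero $\alpha>0$ with $\frac12\gamma\le\zeta-\alpha\le2\gamma$. The vector $(1,-(D+\alpha I)^{-1}b)$ is an eigenvector of $\hat H$ for the eigenvalue $-\alpha$. Its squared norm is at most $\frac54$, so $|u_1^Tz|\ge\frac12$. The other eigenvalues are at least 1 by interlacing, and at most $\max(a,2)+\|b\|\le3$.

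If $\gamma=0$, the optimality conditions give $\lambda_*=\alpha=\zeta$. If $\gamma>0$, then $u_1^Tc\ne0$, so $\lambda_*>\alpha$ and $\pi(\lambda_*)=\tau(\lambda_*)$. Block elimination gives $\pi=\gamma^2(1-\phi')/s^2$, and again $\lambda_*=\zeta$. □

The equation for $\lambda_*$ involves only $\phi$ when $\gamma=0$, but involves $\phi'$ when $\gamma>0$. Interpolation recovers a derivative less accurately than a value, and this is the source of the two different orders.

### 4.2 What a method can learn

To each charged substitution we attach a *node*, namely the shift with which it is associated. We may assume that no shift equals any $-\xi_i$, since the outcome of that factorization is known in advance. *Stage* $j$ is the end of iteration $j$, and stage 0 precedes the first factorization. Let

$$\omega_j(\lambda)=\prod_\mu\frac{\lambda-\mu}{1+|\mu|},$$

where the product is over the nodes up to stage $j$, with repetitions. Thus $\omega_0=1$ and $\deg\omega_j\le N$.

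**Lemma 4.2** The run can be simulated, without changing its joint distribution with $\hat H$, so that there is increasing information $\mathcal I_0,\mathcal I_1,\dots$ with the following properties.

(i) $\mathcal I_j$ determines $a$, the run up to stage $j$, and the next shift or the final output.

(ii) Given $\mathcal I_j$, the vector $w$ is uniformly distributed on the convex set defined by

- componentwise bounds $w\ge w'$, where $w'\ge0$ is determined by $\mathcal I_0$;
- the cells that contain the two numbers (4.1);
- the values of the moments $\sum_iw_i\xi_i^l$, $0\le l\le2N$; and
- the values $\phi(\mu),\dots,\phi^{(\nu-1)}(\mu)$ at each zero $\mu$ of $\omega_j$, where $\nu$ is its multiplicity.

(iii) With probability at least $0.98$, $\min_i(w_i-w_i')\ge1/(100nL)$.

The proof is given in Appendix A.

### 4.3 The remaining uncertainty

We now find two directions in which $w$ can move without changing $\mathcal I_j$. Let

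$$\psi(\lambda)=\frac{\omega_j(\lambda)}{\prod_i(\lambda+\xi_i)},\qquad t=\frac{\delta}{\delta+|\psi(1)|+\gamma|\psi'(1)|},$$

and define $v^0,v^1\in\mathbb R^L$ by the partial fraction expansions

$$\sum_i\frac{v_i^l}{\lambda+\xi_i}=t\lambda^l\psi(\lambda),\qquad l=0,1. \tag{4.2}$$

These functions vanish at the nodes, with the right multiplicities, and are $O(\lambda^{-2N-2})$ at infinity. Hence adding $\theta v^l$ to $w$ changes neither the interpolation data nor the moments in Lemma 4.2.

The $\xi_i$ are $1/L$ apart and $|\omega_j(-\xi_i)|\le2^N$, so the residues of $\psi$ are $\lesssim1$ in modulus. Consequently $\|v^l\|_\infty\lesssim1$, and $|\psi|,|\psi'|,|\psi''|\lesssim1$ on $[0,\infty)$.

We measure the effect of these directions on the multiplier by

$$\Sigma_j=\max_{l=0,1}|\partial_{v^l}E(\lambda_*;w)|,$$

where $\lambda_*$ and $a$ are held fixed in the directional derivative. Events that refer to stage $j$ will include the requirement that the run reaches it.

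**Lemma 4.3** There are an event $\mathcal A$ of probability at least $0.95$ and a number $1\le K_0\lesssim1$ such that

$$\Pr\big(\mathcal A,\ \Sigma_j\ge r,\ |\zeta-\lambda_*|\le\eta r\big)\le K_0\eta$$

for every $j$, every constant $\eta>0$, and all $\zeta\in\mathbb R$ and $r>0$ determined by $\mathcal I_j$.

**Proof.** Let $\mathcal A$ be the event that the inequality in Lemma 4.2(iii) holds and that both numbers (4.1) are at least $\delta/200$ from the ends of their cells. Because of the random offset, $\Pr(\mathcal A)\ge0.96$.

By the choice of $t$, adding $\theta v^l$ to $w$ changes each number (4.1) by at most $|\theta|\delta$, as long as the weights stay nonnegative. On $\mathcal A$, therefore, the chord of the convex set through $w$ in the direction $v^l$ has length $\gtrsim1$, measured in $\theta$. Conditionally on $\mathcal I_j$ and on this chord, $w$ is uniform on the chord.

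We may assume that $\eta\le1/K_0$. On the event in question $r\le\Sigma_j\lesssim1$, so $\zeta\in[\frac12,\frac32]$ if $K_0$ is large enough. On that interval the $\lambda$-derivatives of $E$ and $\partial_{v^l}E$ are $\lesssim1$ in modulus. Hence, again for large enough $K_0$, one of $l=0,1$ satisfies

$$|E(\zeta;w)|\lesssim\eta r\quad\text{and}\quad|\partial_{v^l}E(\zeta;w)|\ge r/2. \tag{4.3}$$

The function $E(\zeta;\cdot)$ is convex, and so has at most two monotone pieces on a chord. The points of a chord that satisfy (4.3) thus have total length $\lesssim\eta$. Dividing by the length of the chord and summing over $l$ proves the result. □

**Lemma 4.4** We have

$$\Sigma_j\gtrsim\gamma^2\min\big(\delta,\ |\omega_j(\lambda_*)|+|\omega_j'(\lambda_*)|\big). \tag{4.4}$$

If $2L\gamma\le1$ and every node is at least $2L\gamma$ from $\lambda_*$, then also

$$\Sigma_j\gtrsim\min\big(\delta,\ |\omega_j(\lambda_*)|\big). \tag{4.5}$$

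**Proof.** Unless indicated otherwise, evaluate all functions at $\lambda_*$. Put $S=|\psi|+\gamma|\psi'|$. Since $|\lambda_*-1|\le\delta$, we have $t\gtrsim\delta/(\delta+S)$, and hence $tS\gtrsim\min(\delta,S)$.

By (4.2), $\partial_{v^l}E=-ty_l$, where

$$y_0=\psi-\kappa\psi',\qquad y_1=\lambda_*y_0-\kappa\psi,\qquad\kappa=\frac{\gamma}{2\sqrt{\tau(1-\phi')}}\in\big[\tfrac13\gamma,\tfrac23\gamma\big].$$

With $y=\max(|y_0|,|y_1|)$, these relations give $\kappa|\psi|\le3y$ and $\kappa^2|\psi'|\le4y$. Thus $\Sigma_j=ty\gtrsim\gamma\min(\delta,S)$. Since $S\ge\gamma(|\psi|+|\psi'|)\gtrsim\gamma(|\omega_j|+|\omega_j'|)$, we obtain (4.4).

Under the additional assumptions, $\gamma|\psi'|\le(N/(2L)+L\gamma)|\psi|\le|\psi|$. Hence $|y_0|\ge|\psi|/3\ge S/6$, and (4.5) follows. □

### 4.4 Completing the proofs

If the method stops at stage $j$, let $Z_j=\{\hat\lambda\}$. Otherwise let $Z_j$ consist of the first $j+1$ shifts, together with the critical points of every nonconstant monic polynomial of degree at most $N$ whose zeros are among these shifts. The set $Z_j$ is determined by $\mathcal I_j$, and it has at most $N4^N$ elements.

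For a number $K\ge2L$, define $\Lambda_0=\delta/K$, $\Pi_0=1$ and

$$\Pi_j=\Pi_{j-1}\Lambda_{j-1}^{m_j},\qquad
\Lambda_j=\begin{cases}\Pi_j/K&\text{if }\Lambda_{j-1}\ge2L\gamma,\\[2pt] \gamma^2\Pi_j/(K\Lambda_{j-1})&\text{otherwise.}\end{cases} \tag{4.6}$$

Because $m_j\ge2$, we have $\Lambda_j\le\Pi_j/\Lambda_{j-1}\le\Lambda_{j-1}\le\delta$.

**Lemma 4.5** For a suitable $K\lesssim1$, with probability at least $0.9$ we have $\operatorname{dist}(\lambda_*,Z_j)\ge\Lambda_j$ at every stage of the run.

**Proof.** Let $j\ge1$, and suppose that the inequality holds at all earlier stages. A node at distance $d$ from $\lambda_*$ contributes a factor of at least $\frac14\min(d,1)$ to $|\omega_j(\lambda_*)|$. The nodes added in iteration $i$ belong to $Z_{i-1}$. Hence

$$|\omega_i(\lambda_*)|\ge4^{-N}\Pi_i\qquad(0\le i\le j). \tag{4.7}$$

We claim also that

$$|\omega_j(\lambda_*)|+|\omega_j'(\lambda_*)|\gtrsim\Pi_j/\Lambda_{j-1}. \tag{4.8}$$

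Let $d\ge\Lambda_{j-1}$ be the distance from $\lambda_*$ to the nearest zero of $\omega_j$. If $d>1$, then $|\omega_j(\lambda_*)|\gtrsim\Pi_{j-1}$, which suffices.

If $d\le1$, consider $\omega_j'/\omega_j$ on the open interval of radius $\Lambda_{j-1}$ about $\lambda_*$. It has no zero or pole there, since all of these lie in $Z_{j-1}$. Its derivative is $-\sum_\mu(\lambda-\mu)^{-2}\le-1/(4d^2)$. Its modulus at the midpoint is therefore at least $\Lambda_{j-1}/(4d^2)$. Since $m_j\ge2$, it follows that

$$|\omega_j'(\lambda_*)|\gtrsim\Pi_{j-1}d^{\,m_j-2}\Lambda_{j-1}\ge\Pi_j/\Lambda_{j-1},$$

and (4.8) is proved.

Use (4.5) and (4.7) in the first case of (4.6), and (4.4) and (4.8) in the second. We obtain

$$\Sigma_j\ge K\Lambda_j/K_1, \tag{4.9}$$

where $2L\le K_1\lesssim1$ and $K_1$ does not depend on $K$. This also holds for $j=0$, by (4.5) if $2L\gamma\le1$ and by (4.4) otherwise.

Now choose $\eta=1/(20K_0N^24^N)$ and $K=K_1/\eta$. If the assertion first fails at stage $j$, then (4.9) holds and some $\zeta\in Z_j$ is within $\Lambda_j$ of $\lambda_*$. Apply Lemma 4.3, with $r=\Lambda_j/\eta$, to each element of $Z_j$ at each of the at most $N$ stages. The probability that $\mathcal A$ occurs and the assertion fails is at most $0.05$. □

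**Proof of Theorem 2.1(ii).** By Lemma 4.5, $|\hat\lambda-\lambda_*|\ge\Lambda_k$ with probability at least $0.9$. Let $\delta_1=\delta/(16K^2)\le\Lambda_0$.

If $\gamma=0$, the first case of (4.6) always applies. Then $\Lambda_1\ge\delta_1^{m_1}$ and $\Lambda_j=\Lambda_{j-1}^{m_j+1}$ for $j\ge2$, so $\Lambda_k\ge\delta_1^{h_k}$.

If $\gamma=\frac14$, the second case always applies. Then $\Lambda_1\ge\delta_1^{m_1-1}$ and $\Lambda_j=\Lambda_{j-1}^{m_j}\Lambda_{j-2}$ for $j\ge2$, so $\Lambda_k\ge\delta_1^{e_k}$. □

**Proof of Theorem 2.2(ii).** Increase the budget by one. By Lemma 3.2, one more product turns an $\epsilon$-optimal point into an estimate of $\lambda_*$ with error $O(\sqrt\epsilon)$. The numbers $\Lambda_j$ are now deterministic, and $\frac12+0.9>1$, so Lemma 4.5 forces $\Lambda_k=O(\sqrt\epsilon)$.

As a function of $\ell(\epsilon)$, $T$ is increasing with slope at most $1/\log\rho(m)$. Hence $T(\epsilon)\le T(\Lambda_k)+O(1)$, and it remains to show that

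$$T(\Lambda_j)\le j+O(\log N)\quad\text{for all }j. \tag{4.10}$$

Let $J\le\infty$ be the first index for which $\Lambda_J<2L\gamma$. We have $\ell(\Lambda_0)=O(\log N)$. For $1\le j\le J$, (4.6) gives $\Lambda_j\ge\Lambda_{j-1}^{m+1}\ge\gamma^{m+1}$. The first inequality bounds the first term of $T(\Lambda_j)$ by $j+O(\log N)$, and the second bounds its second term by $O(1)$. Thus (4.10) holds for $j\le J$.

If $J$ is finite, then $\gamma>\Lambda_J/(2L)\ge\Lambda_J^2$ and $\Pi_J/K\ge\Lambda_J$. Hence $\Lambda_{J+1}\ge\Lambda_J^{m+4}$, while $\Lambda_j=\Lambda_{j-1}^m\Lambda_{j-2}$ for $j\ge J+2$. Since $\rho(m)^2=m\rho(m)+1$, induction gives

$$\ell(\Lambda_j)\le\ell(\Lambda_J)+(j-J)\log\rho(m)+\log(m+4).$$

This proves (4.10) for $j>J$. □

## 5 Comments and conclusions

We have found the limits to which the local convergence results of [6] can be improved by any black-box use of the same factorizations and substitutions. Remembering earlier shifts raises the order by a little more than one in the easy case, and by one in the hard case. Randomization, block solves and boundedly many extra products raise it no further.

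Theorem 2.1 also resolves, within this model, the trade-off between order and cost discussed in [6, §3.2.2]. The recurrence for $e_j$ is driven by the symmetric matrices $\left(\begin{smallmatrix}m_j&1\\1&0\end{smallmatrix}\right)$, whose norms are $\rho(m_j)$. Hence $e_k\le\prod_j\rho(m_j)$, and clearly $h_k\le\prod_j(m_j+1)$. Suppose that a factorization costs as much as $W$ substitutions. Then varying $m_j$ brings no asymptotic gain over the constant $m\ge2$ that maximizes $\log\rho(m)/(W+m)$ in the easy case, or $\log(m+1)/(W+m)$ in the hard case.

The results have limitations. The matrices of §4 are dense, and the lower bounds do not cover methods that exploit a known sparsity pattern or read individual entries of a factor, as proposed in [6, §3.3.4]. Iterations with a single substitution are charged for two, so we have not determined the best order for $m=1$. The methods of §3 use bounds on the problem data, and we have not studied their behaviour under rounding. A stable implementation that attains the same orders without such bounds would be the natural next step.

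## Appendix A

**Proof of Lemma 4.2.** We first remove the rotation, following the idea of [4]. During the run, maintain an orthonormal basis $y_1,\dots,y_t$ for the span of $z$ and all vectors submitted or returned so far. Let $\hat y_i=U^Ty_i$. There are at most $2N+1<n$ such vectors.

Conditionally on $\hat H$, the method's random seed and both lists, $U$ is uniform among the orthogonal matrices that map each $\hat y_i$ to $y_i$. This follows by induction, because each extension of the lists reveals the action of $U$ or $U^T$ on one vector that is already determined. There are two kinds of extension.

- A submitted vector leaves the current span. Then $y_{t+1}$ is determined by the past, and $\hat y_{t+1}$ is a uniform unit vector orthogonal to the earlier $\hat y_i$. We generate it by orthonormalizing the next unused member of a list $g_1,\dots,g_N$ of independent standard Gaussian vectors in $\mathbb R^n$.
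- A returned vector leaves the current span. Then $\hat y_{t+1}$ is determined by $\hat H$ and the past, and $y_{t+1}$ is a uniform unit vector orthogonal to the earlier $y_i$. We generate it, as well as $y_1=z$, from a second independent list of Gaussian vectors.

The simulated run is thus determined by the seed, the second list, the scalar replies, and the inner products among the *hidden vectors*. These are $(1,0)$, the $g_l$, the replies computed with $\hat H$, and known linear combinations of them.

Let $\mathcal V\subset\mathbb R^{n-1}$ be the smallest $D$-invariant subspace that contains the vectors formed by the last $n-1$ components of the $g_l$. Let $b'$ be the projection of $b$ onto $\mathcal V$. We take $\mathcal I_0$ to consist of the seed, both Gaussian lists, $b'$, the cell offset, $a_0$, $a_1$ and the moments in (ii). Further derivatives of $\phi$ are disclosed as the corresponding substitutions are charged, beginning with $\phi(\mu)$ when $\mu$ is chosen. This defines $\mathcal I_j$.

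We claim that every hidden vector has the form

$$(\chi,\ r(D)b+h), \tag{A.1}$$

where the scalar $\chi$, the rational function $r$ and the vector $h\in\mathcal V$ are known. Moreover, $r$ has finite poles only at points $-\mu$, each of order at most the number of solves made with the shift $\mu$. Its degree of growth at infinity is at most the number of products made.

The vectors $(1,0)$ and $g_l$ have this form, and linear combinations preserve it. With $R=(D+\mu I)^{-1}$ and $\chi'=(\chi-b^TRv)/s(\mu)$, we have

$$\hat H\begin{pmatrix}\chi\\v\end{pmatrix}=\begin{pmatrix}a\chi+b^Tv\\\chi b+Dv\end{pmatrix},\qquad
(\hat H+\mu I)^{-1}\begin{pmatrix}\chi\\v\end{pmatrix}=\begin{pmatrix}\chi'\\R(v-\chi'b)\end{pmatrix}.$$

The entry of a form that corresponds to columns $(\chi,v)$ and $(\tilde\chi,\tilde v)$ is $v^TR\tilde v+s(\mu)\chi'\tilde\chi'$. The inertia and determinant of $\hat H+\mu I$ follow from those of $D+\mu I$ and from $s(\mu)$. A solve raises the order of one pole by at most one, however many columns it has.

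It remains to check that the scalars in these formulae, and all inner products of vectors (A.1), are known. Terms that involve $h$ can be computed from $b'$, because $\mathcal V$ is invariant. Every other unknown term has the form $\sum_iw_i\tilde r(\xi_i)$, where $\tilde r$ is a known rational function of growth at most $O(\xi^{2N})$. The order of its pole at $-\mu$ is at most twice the number of solves with that shift, plus one if a form is being evaluated with it. This does not exceed the number of substitutions charged to $\mu$. Partial fractions therefore express the term through the disclosed moments and derivatives. This proves the claim, and with it (i).

Almost surely, the orthogonal complement of $\mathcal V$ meets each eigenspace of $D$ in a plane. Given the $g_l$ and $b'$, the vector $b-b'$ is uniform on a sphere in the sum of these $L$ planes. The squared norms of its $L$ planar components are then uniform on a simplex, since they are proportional to independent exponential variables divided by their sum. Let $w_i'$ be the squared norm of the component of $b'$ in the $i$th eigenspace. It follows that $w$ is uniform on

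$$\Big\{w:\ w\ge w',\ \textstyle\sum_iw_i=\tfrac14\Big\}.$$

Disclosing $a_0$ and $a_1$ confines the linear functionals $\phi(1)$ and $\phi'(1)$ of $w$ to intervals. Every subsequent disclosure is the value of a linear functional of $w$ that is determined by the earlier information. By Fubini's theorem, conditioning a uniform distribution on a convex set on such a value gives the uniform distribution on the corresponding section. Induction over the finitely many disclosures proves (ii).

Finally, $4(w_i-w_i')$ is the squared length of the projection of a uniform unit vector in $\mathbb R^{n-1}$ onto an independent plane. It has the Beta$(1,\frac12(n-3))$ distribution, whose density is at most $n/2$. Hence $\Pr(w_i-w_i'<\theta)\le2n\theta$, and a union bound with $\theta=1/(100nL)$ gives (iii). □
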